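\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\pen}{\mathrm{Pen}}

\begin{document}

\title{Nonstochastic Control against Reactive Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of an unknown linear dynamical system whose adversarial perturbations may react to the learner's inputs after a delay of $d$ rounds. With bounded inputs, sublinear regret is attainable if and only if $d$ exceeds the controllability index. Below this threshold, inputs of norm at most $U$ permit regret $\tilde\Theta(T^{2/3}+T/U)$. Above it, the optimal regret is governed by a ratio of controllability Gramians. The upper and lower bounds match system by system, and the algorithm does not need to know the delay.
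\end{abstract}

\section{Introduction}
The perturbations acting on a physical system often depend on how it is being driven. Drag, unmodeled actuator dynamics and other agents all respond to the trajectory. This paper determines how much of this dependence a regret-minimizing controller can tolerate {\bf when the system is unknown}.

We work in the nonstochastic control model of Hazan, Kakade and Singh \cite{HKS}. The state evolves as
\begin{equation}\label{e:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
and the learner, who knows neither $(A,B)$ nor $w_t$, pays convex costs $c_t(x_t,u_t)$. It is compared with the best strongly stable linear controller on the same costs and perturbations:
\[
\regret=\sum_t c_t(x_t,u_t)-\min_{K\in\mathcal K}\sum_t c_t(x_t^K,u_t^K).
\]
For a known system, regret $\tilde O(\sqrt T)$ is attainable even if the perturbations are chosen adaptively \cite{ABHKS,Xu}. For an unknown system, \cite{HKS} attain $O(T^{2/3})$ with bounded inputs, but assume that all perturbations are fixed before play begins. We ask how far that assumption can be relaxed.

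\medskip
\noindent\fbox{\parbox{0.98\textwidth}{{\bf Reactive Nonstochastic Control:} The system is unknown, the inputs have norm at most $U$, and $w_t$ may depend arbitrarily on $u_0,\dots,u_{t-d}$. What is the optimal regret, as a function of the system, of $d$ and of $U$?}}
\medskip

The answer is expressed through the controllability matrices $C_j=[B,AB,\dots,A^{j-1}B]$.

\begin{theorem}[Informal Statement]
In a neighborhood of any stable, controllable system of dimension at least three, with controllability index $k$, the optimal regret is, up to $\poly(\texttt{natural-parameters},d,\log T)$ factors,
\[
\begin{cases}
T^{2/3}+T/U & \text{if } d\le k,\\[2pt]
\min\{(\chi_dT)^{2/3},\ T^{2/3}+T/U\} & \text{if } d>k,
\end{cases}
\qquad\text{where}\quad \chi_d=\max_{v\ne0}\frac{\|v^\top C_\infty\|}{\|v^\top C_{d-1}\|}.
\]
In the first case the constant also depends on the system and the neighborhood.
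\end{theorem}

This has three consequences for the result of \cite{HKS}.
\begin{enumerate}
\item Obliviousness can be weakened to a delay of $k+1$ rounds, and no further. At delay $k$, bounded inputs force linear regret, and regret $T^{2/3}$ requires inputs of order $T^{1/3}$.
\item Strong controllability is unnecessary against oblivious perturbations \cite{SSH}, but cannot be dropped against reactive ones. Without it, regret can stay nearly linear for a time exponential in the dimension, even when $d\gg k$.
\item For every fixed delay the exponent $2/3$ is optimal, even with unbounded inputs and smooth costs known in advance.
\end{enumerate}
Our lower bound loses a polynomial factor in $d$, so it makes no claim about the oblivious case $d=\infty$.

\subsection{Technical Outline}
An adversary with delay $d$ cannot bias the first $d$ terms $B,AB,\dots,A^{d-1}B$ of the response to a fresh random input. These terms determine $A$ on the range of $C_{d-1}$. Our algorithm fits a stable model to as many estimated terms as it can, and extrapolates the rest.

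The lower bound shows that no other form of exploration does better. On the system $A+ev^\top$, the adversary imitates $A$ by subtracting a forecast of $ev^\top x_t$. If $v^\top C_{d-1}=0$, the forecast is exact. Otherwise the learner gains information by being unpredictable, and the main difficulty is to make this expensive on an {\it arbitrary} given system, while leaving the learner a decision to make. We confine the noise and the imitation to an invariant subspace of $A$. The remaining coordinates then keep a noiseless record of the inputs. The cost is the squared distance of this record from the segment joining the trajectories of two linear controllers, plus a linear term. Any fixed point of the segment is free of penalty, every surprise to the adversary is paid for, and the better endpoint depends on the unknown system.

\subsection{Related Work}
\paragraph{Control of unknown systems:} The $T^{2/3}$ bound of \cite{HKS} was extended to partial observation, without controllability, in \cite{SSH}. Regret $\tilde O(\sqrt T)$ is known for smooth, strongly convex costs \cite{Sim} and for stochastic perturbations \cite{CCK}. In these works the perturbations do not react to the learner's exploration. We use the moment estimator of \cite{HKS} and the controller parameterization of \cite{SSH}. The idea of overpowering bounded noise with large inputs appears in \cite{CH}.

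\paragraph{Lower bounds:} Regret $\Omega(\sqrt T)$ is unavoidable already for the stochastic linear quadratic regulator \cite{SF}. Exponential dependence on the dimension arises without a stabilizing controller \cite{CH} and in underactuated stochastic systems \cite{TZMMP}, and linear regret arises for unknown time-varying systems \cite{MGSH}. Our hard systems are time-invariant and strongly stable, and admit polynomial regret bounds against oblivious perturbations. Charging for changes of decision to obtain the exponent $2/3$ is familiar from bandits with switching costs \cite{DDKP}. Expressing a rate through a modulus of continuity follows \cite{DL}.

\paragraph{Identification under feedback:} It is classical that feedback can destroy identifiability and that delay can restore it \cite{GLS}, and that delayed feedback leaves the first terms of an impulse response unchanged \cite{Har}. Private random inputs are used to expose attackers in dynamic watermarking \cite{SK}. Perturbations that imitate another model appear in minimax adaptive control \cite{RIR}, and \cite{Ho} shows that explore-then-commit is suboptimal for the worst-case peak of a scalar system. We know of no earlier characterization of regret in terms of the reaction delay of the perturbations.

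\section{Problem Definition}
\subsection{Systems, Costs and Benchmark}
The system \eqref{e:lds} runs for $t=0,\dots,T-1$ from $x_0=0$, with $x_t\in\reals^m$ and $u_t\in\reals^n$. The learner observes $x_t$, chooses $u_t$, and then sees $c_t$. Sequences vanish at negative times, and norms are Euclidean or spectral. Fix $\kappa\ge2$ and $\gamma\in(0,\frac12]$.

\begin{definition}[Strong Stability]
The controller $u=-Kx$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if there is a real matrix $Q$ with $\|Q^{-1}(A-BK)Q\|\le1-\gamma$ and $\|A\|,\|B\|,\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. The benchmark $\mathcal K$ is the set of such controllers. The system is $(\kappa,\gamma)$-stable if $0\in\mathcal K$.
\end{definition}

\begin{assumption}\label{a:main}
The system is $(\kappa,\gamma)$-stable, $\|w_t\|\le1$, and each $c_t$ is convex with subgradients satisfying $\|\nabla c_t(x,u)\|\le\max\{1,\|(x,u)\|\}$.
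\end{assumption}

The setting of \cite{HKS}, in which a stabilizing controller $\mathbb K$ is given, takes this form after rescaling and replacing $A$ by $A-B\mathbb K$ and $u$ by $u+\mathbb Kx$. This changes the parameters polynomially. The {\it controllability index} of a controllable system is the least $k$ for which $C_k$ has rank $m$.

\subsection{Reactive Adversaries}
\begin{definition}[Delay]
An adversary has delay $d\in\{1,2,\dots,\infty\}$ if each $w_t$ is a function of $u_0,\dots,u_{t-d}$ and of private randomness independent of the learner's.
\end{definition}
Such an adversary can compute the states up to $x_{t-d+1}$. Thus $d=1$ is the usual adaptive adversary, and $d=\infty$ is the oblivious one. The costs may be chosen adaptively in our upper bound. They are fixed in advance in our lower bounds.

\paragraph{Objective} Regret is evaluated on the realized perturbations, as in the adaptive guarantees for known systems \cite{HKS,Xu}. An algorithm has {\it amplitude} $U\in[1,\infty]$ if it always plays $\|u_t\|\le U$.

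\section{Preliminaries}
\subsection{Notation}
Put $Z=\kappa^2/\gamma$ and $\mu=\gamma/\kappa^3$. Let $H=O(\gamma^{-1}\log(\kappa T/\gamma))$ be the least integer with $\kappa^5(1-\gamma)^{H-1}/\gamma\le1/T$. For $K\in\mathcal K$ we have $\|(A-BK)^j\|\le\kappa^2(1-\gamma)^j$, so
\[
\sum_{j\ge0}\|(A-BK)^j\|\le Z,\qquad \sum_{j\ge H-1}\|A^jB\|\le\frac1T.
\]
We repeatedly use the identity
\begin{equation}\label{e:tele}
(A')^j-A^j=\sum_{i<j}(A')^{j-1-i}(A'-A)A^i.
\end{equation}

A system is {\it interior} if it is $(\kappa/2,2\gamma)$-stable. In that case, whenever $\|A'-A\|,\|K\|\le\mu$, the controller $K$ is $(\kappa,\gamma)$-strongly stable for $(A',B)$, because $\|Q^{-1}(A'-A-BK)Q\|\le\kappa^3\mu=\gamma$.

A system is {\it $\beta$-nondegenerate}, for $\beta\in(0,1]$, if $A$ has an invariant subspace $\mathcal E\ne\{0\}$ such that $\|\Pi B\|\ge\beta$, where $\Pi$ is the orthogonal projector onto $\mathcal E^\perp$. Every controllable system with $m\ge3$ is nondegenerate for some $\beta$. Indeed, $A$ has an invariant subspace of dimension one or two, and this cannot contain the range of $B$.

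We write $a\lesssim b$ if $a\le pb$ for a universal polynomial $p$. In upper bounds its arguments are $\kappa,\gamma^{-1},m,n$ and $\log(T/\delta)$, where $\delta$ is the failure probability. In lower bounds they are $\kappa,\gamma^{-1},\beta^{-1},d$ and $\log T$.

\subsection{The Extrapolation Modulus}
Write $\|v^\top C_j\|^2=\sum_{i<j}\|v^\top A^iB\|^2$ for $0\le j\le\infty$. The following modulus measures how far the inputs can eventually move a direction that they barely move before the adversary reacts.

\begin{definition}
For a stable system $(A,B)$, define
\begin{align*}
\omega_d(\varepsilon)&=\max\big\{\|v^\top C_\infty\| : \|v\|\le1,\ \|v^\top C_{d-1}\|\le\varepsilon\big\},\\
\Phi_d(R,U)&=\min\big\{\omega_d(R^{-1/2}),\ \max\{U^{-1},R^{-1/2}\}\big\}.
\end{align*}
\end{definition}

Rescaling $v$ shows that $\omega_d(2\varepsilon)\le2\omega_d(\varepsilon)$ and $\omega_d(\varepsilon)\ge\min\{\varepsilon,\|B\|\}$. Also $\omega_\infty(\varepsilon)\le\varepsilon$. Suppose the system is controllable with index $k$. If $d\le k$, then $\omega_d(0)>0$. If $d>k$, then $\omega_d(\varepsilon)\le\chi_d\varepsilon$, with equality for $\varepsilon\le\sigma_{\min}(C_{d-1})$.

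\subsection{A Cost that Measures Model Error}
Given a unit vector $e$ and signs $\sigma_0,\dots,\sigma_{T-2}$, put $\sigma_{-1}=\sigma_{T-1}=0$ and
\[
l_t(x,u)=\sigma_{t-1}e^\top x-\sigma_te^\top(Ax+Bu).
\]
Then $\|\nabla l_t\|\le1+2\kappa$ and $\sum_tl_t(x_t,u_t)=\sum_t\sigma_te^\top(x_{t+1}-Ax_t-Bu_t)$. Hence any two trajectories of $(A+\theta ev^\top,B)$ with the same perturbations satisfy
\begin{equation}\label{e:lin}
\sum_t\big(l_t(x_t,u_t)-l_t(x'_t,u'_t)\big)=\theta\sum_t\sigma_tv^\top(x_t-x'_t).
\end{equation}

\section{The Algorithm and the Lower Bound}
Algorithm~\ref{alg} estimates the impulse response in two ways, combines the estimates, and then runs gradient descent. Its convex stability constraint follows \cite{LB}, and its choice of $h$ is in the spirit of Lepski's method \cite{Lep}. It uses the constants
\begin{gather*}
U_0=\max\{\sqrt n,\,2\kappa^5Z/\gamma\},\qquad X=1+Z+\kappa ZU_0,\qquad V=\min\{U,\sqrt R\},\\
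\varepsilon_1=2Z\sqrt n/V,\qquad \varepsilon_2=2XH\sqrt{2mn\log(2mnH^2/\delta)/R}.
\end{gather*}

\begin{algorithm}[ht!]
\caption{Control by extrapolation from the longest consistent window.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, exploration budget $R$, amplitude $U$, confidence $\delta$.
\STATE \textbf{\underline{Phase 1:} Impulses.} For $i=1,\dots,n$, play $Ve_i$ followed by $H-1$ zeros.
\STATE For $0\le j<H$, let $E_j$ be the matrix whose $i$-th column is $x_{(i-1)H+j+1}/V$.
\STATE \textbf{\underline{Phase 2:} Random inputs.} For $R+H$ rounds, play independent uniform $u_t\in\{\pm1\}^n$.
\STATE For $0\le j<H$, set $N_j=\frac1R\sum_{t=nH}^{nH+R-1}x_{t+j+1}u_t^\top$.
\STATE For the largest $h\in\{1,\dots,H\}$ for which this is possible, find $P,Y$ with
\[
I\preceq P\preceq\kappa^4I,\qquad \begin{pmatrix}(1-\gamma)^2P&Y^\top\\Y&P\end{pmatrix}\succeq0,\qquad \|YN_j-PN_{j+1}\|\le2\kappa^5\varepsilon_2\quad(0\le j\le h-2).
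\]
\STATE Set $\hat A=P^{-1}Y$. Let $\hat G_j=\hat A^jN_0$ if $\|\hat A^jN_0-E_j\|\le2\varepsilon_1$, and $\hat G_j=E_j$ otherwise.
\STATE \textbf{\underline{Phase 3:} Control.} Let $\mathcal M=\{(M^{[i]})_{0\le i<H}:\|M^{[i]}\|\le\kappa^5(1-\gamma)^{i-1}\}$, and start from $M=0$.
\STATE Let $\hat\zeta_t$ be the projection of $x_t-\sum_{j<H}\hat G_ju_{t-1-j}$ onto the ball of radius $Z$, and $u_t(M)=\sum_{i<H}M^{[i]}\hat\zeta_{t-i}$.
\FOR{each remaining round $t$}
\STATE Play $u_t=u_t(M_t)$, observe $c_t$, and form the linear function
\[
\ell_t(M)=\Big\langle\nabla c_t(x_t,u_t),\ \Big(\textstyle\sum_{j<H}\hat G_ju_{t-1-j}(M),\ u_t(M)\Big)\Big\rangle.
\]
\STATE Let $M_{t+1}$ be the Euclidean projection of $M_t-T^{-1/2}\nabla\ell_t$ onto $\mathcal M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{t:up}
Let $U\ge U_0$, and let $R\in[T^{2/3},T]$ be an integer. Algorithm~\ref{alg} has amplitude $U$. Under Assumption~\ref{a:main}, for every $d$ and every adversary with delay $d$, with probability at least $1-\delta$,
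\[
\regret\lesssim R+T\,\Phi_d(R,U).
\]
In particular, $\regret\lesssim R$ against oblivious adversaries.
\end{theorem}

Our main result is that this trade-off cannot be improved at any interior, nondegenerate system.

\begin{theorem}[Lower Bound]\label{t:low}
Let $(A,B)$ be interior and $\beta$-nondegenerate. Let $d<\infty$, $T\ge\max\{4H,2/\beta\}$, $R\in[1,T]$ and $r\in(0,1]$. Suppose that, on $(A,B)$, an algorithm of amplitude $U$ has regret at most $R$ with probability at least $5/6$ against every oblivious adversary. Then there are a $(\kappa,\gamma)$-stable system $(A',B)$ and an adversary with delay $d$ against which, with probability at least $1/3$,
\[
\regret\gtrsim r\,T\,\Phi_d(R,U).
\]
Moreover, $\|A'-A\|\le r$, $\|(A'-A)C_{d-1}\|\le R^{-1/2}$, and the modulus of $(A',B)$ satisfies $\omega_d'(R^{-1/2})\le3\omega_d(R^{-1/2})$.
\end{theorem}

Call $R$ {\it attainable} if some algorithm of amplitude $U$ has regret at most $R$ with probability at least $5/6$, on every $(A',B)$ with $\|A'-A\|\le r$ and against every adversary with delay $d$. Let $R^*$ be the infimum of the attainable values.

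\begin{corollary}[Optimal Regret]
Let $(A,B)$ be interior, $\beta$-nondegenerate, and controllable with index $k$. Let $r>0$ be sufficiently small and $T$ sufficiently large. The following hold for all $U\in[U_0,\infty]$.
\begin{enumerate}
\item If $d\le k$, then $R^*=\tilde\Theta(T^{2/3}+T/U)$, with constants depending on the system and on $r$.
\item If $k<d<\infty$, then $R^*\lesssim\min\{(\chi_dT)^{2/3},\,T^{2/3}+T/U\}\lesssim R^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $r\le\mu$. In both cases, Theorem~\ref{t:up} with $R=\lceil T^{2/3}\rceil$ gives $R^*\lesssim T^{2/3}+T/U$. If $d\le k$, Theorem~\ref{t:low} shows that every attainable $R\in[1,T]$ satisfies $R\gtrsim rT\min\{1,\omega_d(0)\}\max\{U^{-1},R^{-1/2}\}$. This proves the first claim.

If $d>k$, put $\varsigma=\sigma_{\min}(C_{d-1})$ and take also $r\le\varsigma/(2\kappa Z^2)$. By \eqref{e:tele}, every $C_j$ changes by at most $\varsigma/2$ in the neighborhood, so $\chi_d$ grows by at most a factor of three. Theorem~\ref{t:up} with $R=\lceil(\chi_dT)^{2/3}\rceil$ completes the upper bound. Now let $R\in[\sqrt T,T]$ be attainable, and apply Theorem~\ref{t:low} with radius $1$. Once $T\ge(r\varsigma)^{-4}$, the resulting system has $\|A'-A\|\le R^{-1/2}/\varsigma\le r$, and so
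\[
R\gtrsim T\min\big\{\chi_dR^{-1/2},\ \max\{U^{-1},R^{-1/2}\}\big\}.
\]
This rearranges to the claimed bound. For large $T$ that bound exceeds $\sqrt T$, so smaller values of $R$ are not attainable either.
\end{proof}

In the second case, $T$ need only be polynomial in $1/r$, $1/\varsigma$ and the other parameters, so the logarithms do not absorb $\chi_d$. The next example shows how large the effect of conditioning can be.

\begin{corollary}[Exponential Separation]
For all $m,d\ge2$ there is an interior single-input system with controllability index $m$, $\kappa=2$ and $\gamma=1/(2md)$ such that the following holds. Whenever $4H\le T\le((m-1)!)^2/d$, every algorithm of amplitude $U$ suffers regret at least $T/(U\poly(m,d))$ with probability at least $1/6$, on this system or a $(\kappa,\gamma)$-stable neighbor, against some adversary with delay $d$.
\end{corollary}
\begin{proof}
Let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_m=0$. Take $A=(1-2\gamma)\big((1-\frac1d)I+\frac1dS\big)$ and $B=e_1$. The subspace $\mathrm{span}(e_m)$ shows that $\beta=1$. The numbers
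\[
h_j=e_m^\top A^jB=(1-2\gamma)^j\tbinom{j}{m-1}d^{1-m}(1-\tfrac1d)^{j-m+1}
\]
are at most $1/(m-1)!$ for $j\le d$, so $\|e_m^\top C_{d-1}\|\le T^{-1/2}$. On the other hand,
\[
\sum_jh_j=\frac{((1-2\gamma)/d)^{m-1}}{\big(1-(1-2\gamma)(1-1/d)\big)^m}\ge\frac{d\,(1-1/m)^{m-1}}{(1+1/m)^m}\ge\frac18.
\]
Since $\sqrt{h_j}\le(1-\gamma)^j$, this sum is at most $\gamma^{-1}\max_j\sqrt{h_j}$. Therefore $\omega_d(T^{-1/2})\ge\gamma^2/64$. Either the regret on $(A,B)$ exceeds $T$ with probability at least $1/6$ against some oblivious adversary, or Theorem~\ref{t:low} applies with $R=T$ and $r=1$. Finally, $\log T\le\poly(m)$.
\end{proof}

Against oblivious perturbations, the same systems admit regret $\poly(m,d,\log T)\,T^{2/3}$ with amplitude $\poly(m,d)$.

\section{Analysis of the Lower Bound}
\subsection{Exact Imitation}
Below the threshold there is a short argument, which also covers systems of dimension one and two. Together with Theorem~\ref{t:up}, it establishes the threshold $d>k$ for every interior controllable system.

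\begin{proposition}
Let $(A,B)$ be interior and controllable with index $k\ge d$, and let $r>0$. There is $c>0$ such that, for all large $T$ and all finite $U$, every algorithm of amplitude $U$ has regret at least $cT/U$ with probability at least $1/2$, on some $(\kappa,\gamma)$-stable $(A',B)$ with $\|A'-A\|\le r$. The adversary has delay $d$ and uses linear costs.
\end{proposition}
\begin{proof}
Choose unit vectors $e,v$ with $v^\top C_{d-1}=0$. Let $j$ be least with $v^\top A^jB\ne0$, choose a unit $b$ with $v^\top A^jBb\neq0$, and put $K=\mu be^\top$. By \eqref{e:tele},
\[
v^\top\big(A^{j+1}-(A-BK)^{j+1}\big)e=\mu v^\top A^jBb\ne0.
\]
Let $\bar x^K,\bar x^0$ be the trajectories of the controllers $K$ and $0$ on $(A,B)$ under $\bar w_t=\pm e/2$. With independent random signs, $\mathbb E|v^\top(\bar x_t^K-\bar x_t^0)|\ge\mu|v^\top A^jBb|/2$ for $t\ge j+2$. So we can fix $\bar w$ and signs $\sigma_t$ with $\sum_t\sigma_tv^\top(\bar x^K_t-\bar x^0_t)\ge c_0T$, where $c_0>0$ depends only on the system. Use the costs $l_t/(2Z)$.

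For $\theta=\pm\varepsilon$, consider the system $A+\theta ev^\top$ with perturbations $w_t=\bar w_t-\theta ev^\top x_t$. The learner sees $x_{t+1}=Ax_t+Bu_t+\bar w_t$ in both cases, so for a given random seed its two trajectories coincide. Since $v^\top C_{d-1}=0$, the number $v^\top x_t$ depends only on $u_0,\dots,u_{t-d}$, and the adversary has delay $d$. Also $\|x_t\|\le Z(1+\kappa U)$, so $\|w_t\|\le1$ when $\varepsilon U$ is small.

Each of the two comparators follows its nominal recursion with the additional term $\theta ev^\top(x'_t-x_t)$, where $x'_t$ is its own state and $\|x_t'\|\le Z$. It therefore stays within $2\kappa Z^2U\varepsilon$ of its nominal trajectory. Compare with the controller $0$ when $\theta=\varepsilon$ and with $K$ when $\theta=-\varepsilon$. By \eqref{e:lin}, the learner's states cancel when the two comparisons are added, and the two regrets sum to at least
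\[
\frac{\varepsilon T}{2Z}\big(c_0-4\kappa Z^2U\varepsilon\big).
\]
Take $\varepsilon$ to be a small constant divided by $U$. One of the two regrets is at least half of this quantity with probability at least $1/2$.
\end{proof}

\subsection{The Hard Instance}
We now construct the instance for Theorem~\ref{t:low}. Let $\mathcal E$ and $\Pi$ witness nondegeneracy, and fix unit vectors $e\in\mathcal E$ and $f\in\mathcal E^\perp$. Set
\[
s=\frac{\mu}{24\kappa},\quad \tau=\frac1{4\kappa Z^2},\quad \lambda=\frac{s\beta}{8\kappa Z},\quad
\alpha=r\min\Big\{\frac{s\tau}{160ZH\sqrt{2Z}},\ \frac{\lambda}{2400\kappa d\sqrt{2Z(d+H)}}\Big\}.
\]
Note that $\alpha\le\mu$ and $\alpha(4\sqrt H+Z)\le\frac12$. Abbreviate $\Phi=\Phi_d(R,U)$, and note that $\Phi\ge\min\{T^{-1/2},\beta\}\ge2/T$.

\paragraph{Three systems} Scaling down a maximizer in the definition of $\omega_d$ gives $v_0$ with
\[
\|v_0\|\le1,\qquad\|v_0^\top C_{d-1}\|\le R^{-1/2},\qquad\|v_0^\top C_\infty\|=\Phi.
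\]
Put $v=\alpha v_0$. World $\theta\in\{0,+1,-1\}$ uses the $(\kappa,\gamma)$-stable system $(A_\theta,B)$, where $A_\theta=A+\theta ev^\top$. Write $g_j^\theta=v^\top A_\theta^jB$. By Cauchy--Schwarz, $\sum_j\|g_j^0\|\le\alpha(\sqrt H\Phi+1/T)\le2\alpha\sqrt H\Phi$. By \eqref{e:tele}, $g^\theta-g^0$ is the causal convolution of $g^0$ with a scalar sequence of $\ell_1$ norm at most $\alpha Z\le1$. Therefore
\begin{equation}\label{e:g}
\sum_j\|g_j^\theta\|\le4\alpha\sqrt H\Phi,\qquad
\sum_{j\le d-2}\|g_j^\theta\|\le2\alpha\sqrt{d/R},\qquad
\sum_j\|g_j^\theta-g_j^0\|\le2\alpha^2Z\sqrt H\Phi.
\end{equation}

\paragraph{The costs} For an input sequence $u$, let $y_t[u]=\Pi\sum_jA^jBu_{t-1-j}$. Lemma~\ref{l:ref} below supplies a unit vector $b$ and scalars $s_t$, with $s_0=0$ and $|s_t|\le2s$, such that $\bar u_t=s_tb$ and $\bar y_t=y_t[\bar u]$ satisfy
\begin{equation}\label{e:ref}
\|\bar y_t\|\ge\lambda\quad(t\ge2),\qquad
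\sum_{t\le T-2}\Big|\sum_jg^0_j\bar u_{t-1-j}\Big|\ge\Delta:=\frac{s\tau\alpha\Phi T}{8\sqrt H}.
\end{equation}
For $t\le T-2$, let $\sigma_t$ be the sign of the inner sum. Define
\[
\bar w_t=\mu^{-1}(s_{t+1}f-s_tAf)-s_tBb,\qquad\bar\zeta_t=\sum_jA^j\bar w_{t-1-j},
\]
so that $\|\bar w_t\|\le\frac14$ and $\|\bar\zeta_t\|\le Z/4$. All three worlds use the costs
\[
c_t=\frac{p_t+l_t}{2Z},\qquad
p_t(x,u)=\min_{a\in[0,1]}\Big(\|\Pi(x-\bar\zeta_t)-a\bar y_t\|^2+\|u-a\bar u_t\|^2\Big).
\]
The penalty $p_t$ is a squared distance to a convex set, composed with an affine map. It is thus convex and smooth, with $\|\nabla p_t\|\le2\sqrt{p_t}\le2\|(x,u)\|+Z/2$. As $3+2\kappa\le Z$, the costs satisfy Assumption~\ref{a:main}.

Every perturbation below lies in $\bar w_t+\mathcal E$. Invariance of $\mathcal E$ gives $\Pi A_\theta=\Pi A=\Pi A\Pi=:F$. Hence every trajectory, in every world, satisfies
\begin{equation}\label{e:y}
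\Pi(x_t-\bar\zeta_t)=y_t[u],\qquad y_{t+1}[u]=Fy_t[u]+\Pi Bu_t.
\end{equation}
So the value $p_t=p_t(x_t,u_t)$ and its least minimizer $a_t$ are functions of $u_0,\dots,u_t$ alone, and these functions do not depend on the world. Write $\pen(u)=\sum_tp_t$.

\paragraph{The adversary} At time $t$, the adversary represents the input $u_i$, for $i<t$, by
\[
\hat u_{i|t}=\begin{cases}
a_{t-d}\,\bar u_i&\text{if } i>t-d,\\
u_i&\text{if } i\le t-d\text{ and }U\le\sqrt R,\\
a_i\bar u_i&\text{if } i\le t-d\text{ and }U>\sqrt R.
\end{cases}
\]
It draws independent $\xi_t$ with density $4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$, and in world $\theta$ it plays
\[
w_t=\bar w_t+e(\xi_t-\theta q_t),\qquad q_t=\sum_j\big(g_j^\theta\hat u_{t-1-j|t}+v^\top A_\theta^jw_{t-1-j}\big).
\]
This adversary has delay $d$, and in world $0$ it is oblivious. The definition of $\Phi$ gives $\Phi\|\hat u_{i|t}\|\le1$ in every case. By \eqref{e:g} and induction, $|q_t|\le4\alpha\sqrt H+\alpha Z\le\frac12$ and $\|w_t\|\le1$. The learner observes
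\begin{equation}\label{e:obs}
x_{t+1}=Ax_t+Bu_t+\bar w_t+e(\xi_t+\theta\rho_t^\theta),\qquad
\rho^\theta_t=v^\top x_t-q_t=\sum_jg_j^\theta\big(u_{t-1-j}-\hat u_{t-1-j|t}\big).
\end{equation}
The forecast error $\rho_t^\theta$ is a function of $u_0,\dots,u_{t-1}$.

\subsection{Regret on the Hard Instance}
\begin{proof}[Proof of Theorem~\ref{t:low}]
The controllers $0$ and $K=-\mu bf^\top$ belong to $\mathcal K$ in every world. The first plays zero, and the second plays $\bar u$. To see the latter, suppose that $\Pi x_t^K=s_tf/\mu$, which holds at $t=0$. Then $u_t^K=s_tb$, and the definition of $\bar w_t$ gives $\Pi x^K_{t+1}=s_{t+1}f/\mu$. So neither controller pays any penalty.

Let $\Lambda_\theta(u)=\sum_t\sigma_t\sum_jg_j^\theta u_{t-1-j}$, so that $\Lambda_0(\bar u)\ge\Delta$. Compare with the controller $0$ in worlds $0$ and $+1$, and with $K$ in world $-1$. By \eqref{e:lin},
\begin{equation}\label{e:reg}
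2Z\cdot\regret\ge\begin{cases}
\pen(u)&\text{in world }0,\\
D_+(u):=\Lambda_{+1}(u)&\text{in world }+1,\\
D_-(u):=\Lambda_{-1}(\bar u)-\Lambda_{-1}(u)&\text{in world }-1.
\end{cases}
\end{equation}
By hypothesis, the event $\mathcal G=\{\pen(u)\le2ZR\}$ has probability at least $5/6$ in world $0$. On $\mathcal G$ we have $\sum_t\|u_t\|\le T+\sqrt{T\,\pen(u)}\le2T\sqrt{2Z}$. The last bound in \eqref{e:g} and the choice of $\alpha$ then give
\[
D_+(u)+D_-(u)\ge\Lambda_0(\bar u)-2\alpha^2Z\sqrt H\Phi\cdot5T\sqrt{2Z}\ge\Delta/2.
\]
So for some $\theta=\pm1$, the event $\mathcal G_\theta=\mathcal G\cap\{D_\theta(u)\ge\Delta/4\}$ has probability at least $5/12$ in world $0$.

By \eqref{e:obs}, the inputs are the same function, in every world, of the learner's random seed and the scalar observations $\xi_t+\theta\rho_t^\theta$. Lemma~\ref{l:pred} shows that $\sum_t(\rho_t^\theta)^2\le10^{-4}$ on $\mathcal G$. By Lemma~\ref{l:tv}, the event $\mathcal G_\theta$ has probability at least $5/12-2\pi/100>1/3$ in world $\theta$. On this event, \eqref{e:reg} gives $\regret\ge\Delta/(8Z)\gtrsim rT\Phi$.

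Take $A'=A_\theta$. The two bounds on $A'-A$ follow from the choice of $v$. Let $C'_j$ be the controllability matrices of $(A',B)$. For $\|z\|\le1$ and $j\le\infty$, identity \eqref{e:tele} and Young's convolution inequality give $\|z^\top(C'_j-C_j)\|\le Z\|v^\top C_j\|\le\|v_0^\top C_j\|$. Hence $\omega'_d(R^{-1/2})\le\omega_d(2R^{-1/2})+\Phi\le3\omega_d(R^{-1/2})$.
\end{proof}

The reference input has two tasks. Its constant part keeps $\bar y_t$ away from zero, and its small fluctuating part excites the direction $v$.

\begin{lemma}[Reference Input]\label{l:ref}
There are a unit vector $b$ and scalars $s_t$, with $s_0=0$ and $|s_t|\le2s$, that satisfy \eqref{e:ref}.
\end{lemma}
\begin{proof}
As $\Phi\ge2/T$, some $j_*<H$ has $\|g^0_{j_*}\|\ge\alpha\Phi/(2\sqrt H)$. Take a unit vector parallel to $(g^0_{j_*})^\top$ and a top right singular vector of $\Pi B$, signed so that their inner product is nonnegative. Their normalized sum $b$ satisfies $|g_{j_*}^0b|\ge\|g^0_{j_*}\|/2$ and $\|\Pi Bb\|\ge\beta/2$. For $t\ge1$, put $s_t=s(1+\tau\nu_t)$ with $\nu_t\in\{\pm1\}$.

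For $t\ge2$ we have $\bar y_t=s\sum_{j\le t-2}(1+\tau\nu_{t-1-j})F^j\Pi Bb$. Since $F^j=\Pi A^j$ for $j\ge1$, we have $\sum_j\|F^j\|\le Z$. The matrix $\sum_{j\le t-2}F^j$ has inverse $(I-F)\sum_{i\ge0}F^{i(t-1)}$, whose norm is at most $2\kappa Z$. Thus, for any signs,
\[
\|\bar y_t\|\ge s\Big(\frac1{2\kappa Z}-\tau Z\Big)\frac\beta2=\lambda.
\]
Now draw the signs independently and uniformly. For $j_*+2\le t\le T-2$, conditioning on all signs except $\nu_{t-1-j_*}$ shows that $\mathbb E|\sum_jg_j^0\bar u_{t-1-j}|\ge s\tau|g^0_{j_*}b|$. There are at least $T/2$ such $t$, so some choice of signs satisfies the second inequality in \eqref{e:ref}.
\end{proof}

The central step is that a learner who pays little penalty is predictable.

\begin{lemma}[Predictability]\label{l:pred}
If $\pen(u)\le2ZR$, then $\sum_t(\rho_t^\theta)^2\le10^{-4}$ for $\theta=\pm1$.
\end{lemma}
\begin{proof}
Write $\tilde u_t=u_t-a_t\bar u_t$ and $\tilde y_t=y_t[u]-a_t\bar y_t$, so that $p_t=\|\tilde y_t\|^2+\|\tilde u_t\|^2$. Applying \eqref{e:y} to both $u$ and $\bar u$ yields
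\[
(a_t-a_{t-1})\bar y_t=F\tilde y_{t-1}+\Pi B\tilde u_{t-1}-\tilde y_t.
\]
By \eqref{e:ref}, $\lambda|a_t-a_{t-1}|\le2\kappa\sqrt{p_{t-1}}+\sqrt{p_t}$ for $t\ge2$. The increments at $t=0,1$ are at most one, so
\[
\Big(\sum_t(a_t-a_{t-1})^2\Big)^{1/2}\le2+\frac{3\kappa}\lambda\sqrt{\pen(u)}.
\]
Let $J=\{0,\dots,d-2\}$ if $U\le\sqrt R$, and let $J$ contain all $j\ge0$ otherwise. By \eqref{e:obs},
\[
\rho_t^\theta=\sum_{j\in J}g_j^\theta\tilde u_{t-1-j}+\sum_{j\le d-2}(a_{t-1-j}-a_{t-d})\,g_j^\theta\bar u_{t-1-j}.
\]
When $U>\sqrt R$ we have $\Phi\le R^{-1/2}$. So in both cases \eqref{e:g} gives $\sum_{j\in J}\|g_j^\theta\|\le4\alpha\sqrt{(d+H)/R}$. Each difference $|a_{t-1-j}-a_{t-d}|$ above is at most $\sum_{i=t-d+1}^{t-1}|a_i-a_{i-1}|$. Young's inequality now gives
\begin{align*}
\Big(\sum_t(\rho_t^\theta)^2\Big)^{1/2}
&\le4\alpha\sqrt{\frac{d+H}R}\Big(\sqrt{\pen(u)}+2d+\frac{3\kappa d}\lambda\sqrt{\pen(u)}\Big)\\
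&\le\frac{24\alpha\kappa d\sqrt{2Z(d+H)}}\lambda\le\frac1{100}.\qedhere
\end{align*}
\end{proof}

Finally, shifts of small total energy cannot be detected, even when they are chosen adaptively.

\begin{lemma}\label{l:tv}
Let each $\rho_t$ be a function of $o_0,\dots,o_{t-1}$ and of a seed independent of $\xi$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the seed and the observations when $o_t=\xi_t$ and when $o_t=\xi_t+\rho_t$, respectively. If $c\le\frac1{10}$ and $\sum_t\rho_t^2\le c^2$ on an event $\mathcal A$, then $\mathbb P'(\mathcal A)\ge\mathbb P(\mathcal A)-2\pi c$.
\end{lemma}
\begin{proof}
Condition on the seed. Replace $\rho_t$ by zero from the first time the running sum of squares would exceed $c^2$. This leaves the density of $\mathbb P'$ unchanged on $\mathcal A$, so we may assume that $\sum_t\rho_t^2\le c^2$ everywhere.

The square root $\psi$ of the density of $\xi_t$ is absolutely continuous, with $\int(\psi')^2=4\pi^2$. Therefore
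\[
\int\psi(o)\psi(o-\rho)\,do=1-\tfrac12\|\psi-\psi(\cdot-\rho)\|_{L^2}^2\ge1-2\pi^2\rho^2.
\]
By induction on the number of observations, the Hellinger affinity of $\mathbb P$ and $\mathbb P'$ is at least $1-2\pi^2c^2$. Indeed, conditioning on $o_0$ bounds it below by $(1-2\pi^2\rho_0^2)(1-2\pi^2(c^2-\rho_0^2))$. Two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$, which here is at most $2\pi c$.
\end{proof}

\section{Identification and Control via Extrapolation}
This section analyzes Algorithm~\ref{alg}. Let $\zeta_t=\sum_jA^jw_{t-1-j}$ be the state under zero input, so that $\|\zeta_t\|\le Z$.

\begin{proof}[Proof of Theorem~\ref{t:up}]
The inputs have norm at most $V$ in Phase 1 and at most $U_0$ afterwards, so the amplitude is $U$. After Phase 1, the impulses contribute at most $V/T\le1$ to the state, and hence $\|x_t\|\le X$. Every comparator satisfies $\|(x_t^K,u_t^K)\|\lesssim1$.

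By convexity and Assumption~\ref{a:main}, each of the $nH$ rounds of Phase 1 contributes $\lesssim V^2\le R$ to the regret, and each later round contributes $\lesssim1$. The first two phases therefore contribute $\lesssim R$. This finishes the proof if the horizon ends during them. Otherwise, Lemmas~\ref{l:mom}, \ref{l:ext} and~\ref{l:ctl} show that, with probability at least $1-\delta$, Phase 3 contributes $\lesssim\sqrt T+TR^{-1/2}+T\Phi_d(R,U)$. The first two terms are at most $R$, because $R\ge T^{2/3}$.
\end{proof}

\subsection{Step 1: The Unbiased Moments}
The first $d$ moments are formed before the adversary can respond.

\begin{lemma}\label{l:mom}
With probability at least $1-\delta$, we have $\|N_j-A^jB\|\le\varepsilon_2$ for all $j<\min\{d,H\}$.
\end{lemma}
\begin{proof}
Let $\mathcal F_t$ be generated by the adversary's randomness and $u_0,\dots,u_t$. Expand
\[
x_{t+j+1}=A^{j+1}x_t+\sum_{i=0}^jA^{j-i}w_{t+i}+\sum_{i=0}^jA^{j-i}Bu_{t+i}.
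\]
Since $j<d$, the first two terms are $\mathcal F_{t-1}$-measurable. Thus $\Xi_t=x_{t+j+1}u_t^\top-A^jB$ satisfies $\mathbb E[\Xi_t\mid\mathcal F_{t-1}]=0$. It is $\mathcal F_{t+j}$-measurable, and its entries are bounded by $2X$. Along each residue class of $t$ modulo $j+1$, the $\Xi_t$ are therefore martingale differences. By Azuma's inequality, each entry of the sum over one class has absolute value at most $2X\sqrt{2R\log(2mnH^2/\delta)}$, except with probability $\delta/(mnH^2)$. Take a union bound over entries, classes and $j$, and add up the at most $H$ classes.
\end{proof}

\subsection{Step 2: Extrapolation}
The algorithm may also fit later moments that the adversary has corrupted. This does no harm, because the fitted model is stable and still agrees with the unbiased ones.

\begin{lemma}\label{l:ext}
Let $\varepsilon_G=\max_{j<H}\|\hat G_j-A^jB\|$. Then $\varepsilon_G\le3\varepsilon_1$ always. On the event of Lemma~\ref{l:mom}, $\varepsilon_G\lesssim R^{-1/2}+\Phi_d(R,U)$.
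\end{lemma}
\begin{proof}
In Phase 1, the perturbations and the earlier impulses contribute at most $Z+1$ to each recorded state. So $\|E_j-A^jB\|\le\varepsilon_1$, and the rule that defines $\hat G_j$ ensures
\begin{equation}\label{e:min}
\|\hat G_j-A^jB\|\le\min\{3\varepsilon_1,\ \|\hat A^jN_0-A^jB\|\}.
\end{equation}
Let $Q$ certify the stability of $A$. On the event of Lemma~\ref{l:mom}, the pair $P=\kappa^2Q^{-\top}Q^{-1}$, $Y=PA$ is feasible for $h=\min\{d,H\}$. The selected $h$ is thus at least this large.

For the selected pair, a Schur complement gives $\hat A^\top P\hat A\preceq(1-\gamma)^2P$, and so $\|\hat A^j\|\le\kappa^2(1-\gamma)^j$. For $j\le\min\{d,H\}-2$ we have $\|\hat AN_j-N_{j+1}\|\le2\kappa^5\varepsilon_2$, and hence $\|(\hat A-A)A^jB\|\lesssim R^{-1/2}$. The terms with $j\ge H-1$ have total norm $\lesssim1/T$. It follows that
\[
\|\hat A-A\|\lesssim1,\qquad\|(\hat A-A)C_{d-1}\|\lesssim R^{-1/2}.
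\]
For every unit $z$, the vector $(\hat A-A)^\top z$, divided by a polynomial factor, is therefore feasible in the definition of $\omega_d(R^{-1/2})$. Thus $\|(\hat A-A)A^iB\|\lesssim\omega_d(R^{-1/2})$ for all $i$. By \eqref{e:tele},
\[
\|\hat A^jN_0-A^jB\|\le\|\hat A^j(N_0-B)\|+\sum_{i<j}\|\hat A^{j-1-i}\|\,\|(\hat A-A)A^iB\|\lesssim R^{-1/2}+\omega_d(R^{-1/2}).
\]
Combine this with \eqref{e:min} and $\varepsilon_1\lesssim\max\{U^{-1},R^{-1/2}\}$.
\end{proof}

\subsection{Step 3: Control}
The last step follows the approach of \cite{ABHKS,SSH}. We include a proof because we need the bound on every realization.

\begin{lemma}\label{l:ctl}
For all realized costs and perturbations and every $K\in\mathcal K$, the regret against $K$ during Phase 3 is $\lesssim\sqrt T+T\varepsilon_G$.
\end{lemma}
\begin{proof}
The recursion $x^K_{t+1}-\zeta_{t+1}=(A-BK)(x_t^K-\zeta_t)-BK\zeta_t$ gives $u_t^K=\sum_{i\ge0}M_K^{[i]}\zeta_{t-i}$, where $M_K^{[0]}=-K$ and $M_K^{[i]}=K(A-BK)^{i-1}BK$ for $i\geq1$. The first $H$ coefficients form a point $M_K\in\mathcal M$, and the rest have total norm at most $1/T$.

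Let $t_1$ be the first round of Phase 3, and put $\varepsilon=\varepsilon_G+T^{-1/2}$. For $i\ge t_1$ we have $\|\hat\zeta_i-\zeta_i\|\le HU_0\varepsilon_G+\max\{V,U_0\}/T\lesssim\varepsilon$. Also $\|\hat G_j\|\lesssim1$, so $\|\nabla\ell_t\|\lesssim1$ and $M_t$ moves by $\lesssim T^{-1/2}$ per round. Hence, for $t\ge t_1+2H$ and $t-H\le i\le t$,
\[
\|u_i-u_i(M_t)\|\lesssim T^{-1/2},\qquad\|u_i^K-u_i(M_K)\|\lesssim\varepsilon.
\]
In $x_t-x_t^K=\sum_jA^jB(u_{t-1-j}-u^K_{t-1-j})$, truncate the sum at $H$ terms, replace $A^jB$ by $\hat G_j$, and apply these two bounds. By convexity,
\[
c_t(x_t,u_t)-c_t(x_t^K,u_t^K)\le\big\langle\nabla c_t(x_t,u_t),(x_t-x_t^K,u_t-u_t^K)\big\rangle\le\ell_t(M_t)-\ell_t(M_K)+\varepsilon',
\]
where $\varepsilon'\lesssim\varepsilon$. Online gradient descent with step $\eta$, on a convex set of diameter $D$, has regret at most $D^2/(2\eta)+\frac\eta2\sum_t\|\nabla\ell_t\|^2$ on every sequence of linear losses \cite{Zin}. Here this is $\lesssim\sqrt T$. The first $2H$ rounds of the phase change either sum by $\lesssim1$.
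\end{proof}

\section{Conclusions}
We determined how quickly the perturbations may react before regret minimization on an unknown system breaks down. With bounded inputs, the critical delay is one more than the controllability index, which is exactly the number of moments that the algorithm of \cite{HKS} estimates. Beyond that delay, the optimal regret depends on how well the early impulse response determines the rest. We have not optimized the polynomial factors, and the sharp dependence on long delays is left open.

\end{document}
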